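# Shrinkage Inverse Regression under Collinearity: Sharp Sample Sizes for Model Free Variable Selection

Claude

*Autonomous unpublished manuscript*

**Summary.** The shrinkage inverse regression estimator of Bondell and Li (2009) selects variables by rescaling each row of an initial estimate. We determine how much collinearity it can tolerate. We assume normal predictors, a bounded number of relevant predictors with coefficient rows bounded away from zero, and bounded regression coefficients of irrelevant on relevant predictors. Let $K$ bound the $p$ variance inflation factors, and let $d$ be the known dimension of the central subspace. For shrinkage sliced inverse regression with $p=o(n)$, and shrinkage covariance inverse regression with fixed $p$, the worst-case sample size for exact selection has order $K^{3/2}\log p$ if $d=1$ and $K^2\log p$ if $d\ge2$. Below these orders there are designs for which the entire solution path misses the correct set. Thresholding the same initial estimate needs only order $K\log p$. For fixed $p$, BIC-type tuning tolerates $K=o(\sqrt n)$ if $d=1$, but if $d\ge2$ it can fail as soon as $K/\log n\to\infty$.

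*Keywords:* Collinearity; Inverse regression estimation; Nonnegative garrote; Sufficient dimension reduction; Variable selection

## 1. Introduction

In sufficient dimension reduction, a response $Y$ depends on $X\in\mathbb R^p$ only through $\eta^{\mathsf T}X$, where the $d$ columns of $\eta$ span the central subspace. A predictor is irrelevant exactly when its row of $\eta$ is zero (Cook, 2004). Variables can therefore be selected without modelling $Y$ given $\eta^{\mathsf T}X$.

Bondell and Li (2009), extending Ni, Cook and Tsai (2005), do this by multiplying each row of an inverse regression estimator by one scalar and penalizing the scalars. They prove selection consistency for a fixed predictor distribution. They also report that the method gains on test-based selection as the predictors become more correlated. We ask how far that can continue: *how many observations does row-wise shrinkage need when the predictors are collinear?*

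The use of one scalar per row makes this question different from its linear model counterpart. When a predictor is deleted, the predictors correlated with it should absorb its estimated coefficients. If $d=1$, all estimated rows are parallel, and rescaling can make this adjustment. If $d\ge2$, the adjustment generally changes the direction of a row, which rescaling cannot do.

Two lines of earlier work are close to ours. The first concerns the nonnegative garrote (Breiman, 1995) and the adaptive lasso in linear models. Yuan and Lin (2007) proved path consistency of the garrote, and Zhang, Jeng and Liu (2008) gave conditions for its consistency with growing $p$. Van de Geer, Bühlmann and Zhou (2011) showed that the adaptive lasso still needs a weighted irrepresentable condition. Their bounds for it depend on small eigenvalues less favourably than their bounds for thresholding. Knight (2008) studied shrinkage under nearly singular designs, and Ke and Wang (2022) compared selection methods under correlated designs. The second line develops other penalties for sparse dimension reduction, with oracle properties or growing $p$ (Chen, Zou and Cook, 2010; Wu and Li, 2011; Qian, Ding and Cook, 2019). To our knowledge, neither line gives matching upper and lower bounds for row-wise shrinkage, or a collinearity threshold that depends on $d$.

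In this article we obtain such bounds. Section 2 describes the estimators and designs. Section 3 states the results on selection, tuning and estimation. Section 4 works out an example, and Section 5 is a discussion. Proofs are in the Appendix.

## 2. Shrinkage Estimators and Collinear Designs

### 2.1. The estimators

Let $X\sim N(0,\Sigma)$ with $\Sigma>0$. The shrinkage factors do not depend on the units of the predictors, so we take $\Sigma_{jj}=1$. Normalize $\eta$ by $\eta^{\mathsf T}\Sigma\eta=I_d$ and put $U=\eta^{\mathsf T}X$, so that $Y\perp\!\!\!\perp X\mid U$. The law of $(U,Y)$ is fixed and $d$ is known. The dimension $p\ge2d+2$ and the *design* $(\Sigma,\eta)$ may vary with the number $n$ of i.i.d. observations.

Let $J=(J_1,\dots,J_h)^{\mathsf T}$ indicate $h\ge2$ fixed slices of $Y$, each of positive probability. Let $D$ be the diagonal matrix of these probabilities. For a function $f=f(Y)\in\mathbb R^h$, let $\hat\theta$ be the $p\times h$ matrix of least squares slopes of $f$ on $X$. All results refer to either of the following cases.

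* **SIR** (Li, 1991). Here $f=J$, $V_n=\hat D^{-1}\otimes\hat\Sigma$, and $p=o(n)$.
* **CIRE** (Cook and Ni, 2006). Here $f=YJ$ and $V_n=\Gamma_n^{-1}$, where $\Gamma_n$ is the sandwich estimator of the asymptotic covariance $\Gamma$ of $\sqrt n\,\mathrm{vec}(\hat\theta)$. We assume that $p$ is fixed, $\Gamma>0$ and $\mathrm E(Y^8)<\infty$.

In both cases we assume the usual coverage condition that $\gamma=\mathrm{Cov}(U,f)$ has rank $d$. The inverse regression estimator $\hat\vartheta$ (Cook and Ni, 2005) minimizes
$$G(M)=\mathrm{vec}(\hat\theta-M)^{\mathsf T}V_n\,\mathrm{vec}(\hat\theta-M)$$
over matrices of rank at most $d$. With $G_s(\alpha)=nG\{\mathrm{diag}(\alpha)\hat\vartheta\}$, the shrinkage vector is
$$\hat\alpha(\lambda)=\arg\min_\alpha\;G_s(\alpha)+\lambda\|\alpha\|_1,\qquad\lambda\ge0. \tag{1}$$
The selected set $\mathcal A_n(\lambda)$ indexes the nonzero rows of $\mathrm{diag}\{\hat\alpha(\lambda)\}\hat\vartheta$. Varying $\lambda$ gives the same path as varying a bound on $\|\alpha\|_1$. Our results hold with or without the restriction $\alpha\ge0$.

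### 2.2. Collinear designs

Let $\eta_j$ be row $j$ of $\eta$, let $\mathcal A=\{j:\eta_j\ne0\}$, and write $|\cdot|$ for the Euclidean norm of a vector. Fix constants $s\ge d+2$, $0<c_0\le1/4$ and $C_0\ge1$. For $K=K_n\ge1$, let $\mathcal D(K)$ be the class of designs satisfying the following conditions.

* **(D1)** $(\Sigma^{-1})_{jj}\le K$ for all $j$.
* **(D2)** $\mathcal A$ has at most $s$ elements, and $|\eta_j|\ge c_0$ for $j\in\mathcal A$.
* **(D3)** $\|\Sigma_{\mathcal A\mathcal A}^{-1}\Sigma_{\mathcal Aj}\|_1\le C_0$ for $j\notin\mathcal A$.

Condition (D1) bounds the variance inflation factors. Condition (D3) relaxes the uniform irrepresentable condition for the lasso (Zhao and Yu, 2006), which requires a bound smaller than one. We write $a_n\ll b_n$ when $a_n/b_n\to0$.

## 3. Asymptotic Properties under Collinearity

### 3.1. Sample size for selection

Put
$$\kappa=3/2\quad\text{if }d=1,\qquad\kappa=2\quad\text{if }d\ge2 .$$

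**Theorem 1** *In the setting of Section 2, the following hold.*

*(a) Suppose $n\gg K^\kappa\log p$. For every $\lambda_n$ with $K^{\kappa-1}\log p\ll\lambda_n\ll n/K$,*
$$\inf_{\mathcal D(K)}\Pr\{\mathcal A_n(\lambda_n)=\mathcal A\}\to1 .$$

*(b) Suppose $n\ll K^\kappa\log p$. Then*
$$\inf_{\mathcal D(K)}\Pr\{\mathcal A_n(\lambda)=\mathcal A\text{ for some }\lambda\ge0\}\to0 .$$

Part (b) concerns the whole path, so no tuning rule can avoid it. It holds for every law of $(U,Y)$ allowed in Section 2.1. For bounded $K$, part (a) extends selection consistency of shrinkage SIR with normal predictors from fixed $p$ to $p=o(n)$.

Condition (D3) is needed only for the exponent $3/2$. If it is removed and $p\ge6$, the threshold is $K^2\log p$ for every $d$; see the remark after the proof of Theorem 1. Thus (D3) lowers the required sample size when $d=1$ but not when $d\ge2$.

For comparison, consider thresholding the rows $\hat\vartheta_j$, in the spirit of the coordinate tests of Cook (2004):
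$$\tilde{\mathcal A}_n(\lambda)=\{j:\ n|\hat\vartheta_j|^2>\lambda(\hat\Sigma^{-1})_{jj}\}. \tag{2}$$
The following benchmark uses standard arguments.

**Proposition 1** *(a) If $\log p\ll\lambda_n\ll n/K$, then $\Pr\{\tilde{\mathcal A}_n(\lambda_n)=\mathcal A\}\to1$ uniformly over $\mathcal D(K)$.*

*(b) Suppose $Y$ given $U$ is normal with unit variance and a mean that is Lipschitz in $U$. If $n\ll K\log p$, every selection procedure has worst-case success probability at most $1/2+o(1)$ over $\mathcal D(K)$.*

The initial estimator therefore identifies $\mathcal A$ once $n\gg K\log p$, an order that cannot be improved in general. Step (1) multiplies the required sample size by $\sqrt K$ when $d=1$ and by $K$ when $d\ge2$.

### 3.2. Tuning

Bondell and Li choose the point of the path that minimizes a criterion of the form
$$G_s(\alpha)/\hat\sigma^2+\phi\,p_e(\alpha),\qquad p_e(\alpha)=2\,\#\{j:\alpha_j\ne0\}+(h-2)\|\alpha\|_1 . \tag{3}$$
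Our $p_e$ equals theirs when $\alpha\ge0$. We allow $\phi=\phi_n$ to vary. We assume that $\hat\sigma^2$ is bounded away from zero and infinity in probability, uniformly over designs.

A single near-copy of a relevant predictor can defeat this rule. Let $W_1,\dots,W_{p-d}$ be independent standard normal variables, independent of $(U,Y)$, and take
$$(X_1,\dots,X_d)^{\mathsf T}=U,\qquad X_{d+1}=\rho X_1+\sqrt{1-\rho^2}\,W_1,\qquad X_{d+j}=W_j\ \ (j\ge2). \tag{4}$$
With $\rho=(1-1/K)^{1/2}$, this design belongs to $\mathcal D(K)$.

**Theorem 2** *Let $p$ be fixed and $K\ll n$.*

*(a) If $d=1$, $K^2\ll n$ and $1\ll\phi_n\ll n/K$, rule (3) selects $\mathcal A$ with probability tending to one, uniformly over $\mathcal D(K)$.*

*(b) If $d\ge2$, the same conclusion holds when $K\ll\phi_n\ll n/K$.*

*(c) If $d\ge2$, $K\to\infty$ and $\phi_n\ll K$, then under (4) the rule retains the irrelevant predictor $X_{d+1}$ with probability tending to one.*

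For the BIC penalty $\phi_n=\log n$, a sample size $n\gg K^2$ suffices when $d=1$. When $d\ge2$, the sample size must be exponential in $K$.

Part (c) uses only that $\hat\sigma^2=O_p(1)$ and that $p_e$ is bounded along the path. It therefore also covers the original rule of Bondell and Li, with $\phi=\log(ph)$, however slowly $K$ diverges.

### 3.3. Estimation

Bondell and Li note that their estimator need not attain the asymptotic variance available when $\mathcal A$ is known. Under collinearity it can lose the rate as well.

Consider two subspaces of $L^2$, one spanned by the components of $U$ and the other by those of $\{\mathrm{diag}(\alpha)\hat\vartheta\}^{\mathsf T}X$ for a new observation $X$. Let $\mathrm{dist}(\alpha)$ be the operator norm distance between the projections onto them. For fixed $p$, the unshrunk estimator has $\mathrm{dist}(1)=O_p(n^{-1/2})$ whatever the design, because it is affine equivariant.

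**Theorem 3** *Let $p$ be fixed, $d\ge2$ and $1\ll K\ll n$. There are designs in $\mathcal D(K)$ for which*
$$\sqrt{n/K}\;\inf\{\mathrm{dist}(\alpha):\ \alpha_j=0\text{ for all }j\notin\mathcal A\}$$
*is bounded away from zero in probability.*

The infimum includes shrinkage vectors chosen with knowledge of the true subspace. No change of penalty or tuning can therefore remove this loss while deleting the irrelevant predictors.

## 4. An Example

The effect is visible at a fixed correlation. Under (4), define the cost of deleting the near-copy as
$$C_n=\min\{G_s(\alpha)-G_s(1):\ \alpha_{d+1}=0\}.$$

**Proposition 2** *Consider SIR under (4), with $p$ and $\rho$ fixed. Suppose $\mathrm{Var}\{\mathrm E(U\mid J)\}=\mathrm{diag}(\mu_1,\dots,\mu_d)$. Then $C_n$ converges in distribution to*
$$(1-\mu_1)\chi^2_{(1)}+K\sum_{i=2}^d(1-\mu_i)\chi^2_{(i)},$$
*where $K=1/(1-\rho^2)$ and the $\chi^2_{(i)}$ are independent chi-squared variables with one degree of freedom.*

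Rescaling the row of $X_1$ absorbs the first component of the noise. The other $d-1$ components are inflated by $K$. If the remaining rows were refitted freely, the cost of deletion would not depend on $\rho$.

Suppose we retain $X_{d+1}$ when $C_n$ exceeds the 95% point of its limit at $\rho=0$. For $d=2$ and $\mu_1=\mu_2$, polar coordinates give the limiting retention probability
$$\frac2\pi\int_0^{\pi/2}20^{-1/\{1+(K-1)\sin^2t\}}\,dt .$$

**Table 1:** Limiting probability of retaining the irrelevant near-copy. The last row is obtained by numerical integration.

| $\rho$ | 0 | 0.5 | 0.9 | 0.97 | 0.99 |
|---|---|---|---|---|---|
| $K$ | 1 | 1.33 | 5.26 | 16.9 | 50.3 |
| $d=1$ | 0.05 | 0.05 | 0.05 | 0.05 | 0.05 |
| $d=2$ | 0.05 | 0.08 | 0.34 | 0.59 | 0.76 |

The comparison tabulated by Bondell and Li uses correlations $0.5^{|i-j|}$, for which the variance inflation factors are at most $5/3$. It thus lies in the range where the effect is small.

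## 5. Discussion

A row of the inverse regression estimator has $d$ free coordinates, and shrinkage adjusts only one of them. Under collinearity this changes the sample size needed for selection, the penalty needed for tuning, and the rate of estimation.

When variance inflation factors are large, our results favour selecting by (2) and then refitting the inverse regression estimator on the selected predictors. On $\mathcal D(K)$, this reproduces the estimator that knows $\mathcal A$, with probability tending to one, whenever $\log p\ll\lambda_n\ll n/K$.

The thresholds are worst-case orders, and particular designs may be easier. We have not determined constants. Nor have we treated non-normal predictors, a growing number of relevant predictors, or CIRE with growing $p$.

## Appendix: Justifications

### Outline of the proofs

We first pass to coordinates in which the distribution of the initial estimator does not depend on the design. Lemma 1 describes that distribution. Lemma 2 bounds the terms in the optimality conditions for (1), following the primal-dual witness method of Wainwright (2009). Lemma 3 supplies the Gaussian estimates for the lower bounds.

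To prove uniform statements, we consider an arbitrary sequence of designs. We write $A_n\lesssim B_n$ for $A_n=O_p(B_n)$, and define $\gtrsim$ and $\asymp$ accordingly. Unmarked matrix norms are Frobenius norms. Events of vanishing probability are discarded without comment.

Choose a nonsingular linear transformation $Z=(U^{\mathsf T},W^{\mathsf T})^{\mathsf T}\sim N(0,I_p)$ of $X$. Then $W$ is independent of $(U,Y)$. Write $X_j=a_j^{\mathsf T}Z$, and let $b_1,\dots,b_p$ be the basis dual to $a_1,\dots,a_p$. Let $P$ project onto the span of the coordinate vectors $e_1,\dots,e_d$, and put $Q=I-P$. Then
$$|a_j|=1,\qquad|b_j|^2=(\Sigma^{-1})_{jj},$$
and $\eta_j$ consists of the first $d$ coordinates of $b_j$. In particular, $L=\mathrm{Span}(a_k:k\in\mathcal A)$ contains $e_1,\dots,e_d$.

Let $g_1,\dots,g_d$ be the rows of $\gamma$, and put $\Theta=\sum_{i\le d}e_ig_i$. From now on, $\hat\Theta$, $T$ and $V_n$ denote the least squares matrix, the rank $d$ estimator and the weight computed from $(Z,Y)$. Let $V$ be the population weight. Write $\langle\cdot,\cdot\rangle_n$ and $\langle\cdot,\cdot\rangle$ for the inner products defined by $V_n$ and $V$ on $p\times h$ matrices. Write $V_n(M)$ for the matrix with vectorization $V_n\mathrm{vec}(M)$.

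The eigenvalues of $V$ are bounded away from zero and infinity. For a column $u$ and a row $y$,
$$\langle uy,M\rangle=u^{\mathsf T}M\Omega y^{\mathsf T}\qquad\text{whenever }Pu=0, \tag{5}$$
where $\Omega>0$ is fixed. For SIR, $\Omega=D^{-1}$. For CIRE, $\Omega=\Delta^{-1}$, where in either case $\Delta$ denotes the covariance of $\tilde f=f-\mathrm E(f)-\gamma^{\mathsf T}U$. This follows from $\Gamma=\mathrm E(\tilde f\tilde f^{\mathsf T}\otimes ZZ^{\mathsf T})$ and the independence of $W$ and $(U,Y)$.

Let $\hat\gamma$, with rows $\hat g_i$, consist of the first $d$ rows of $T$. Put
$$E=QT,\qquad t_j=b_j^{\mathsf T}T,\qquad z_j=a_jt_j,\qquad r=T-\sum_j\alpha_jz_j .$$
By affine equivariance, $t_j=\hat\vartheta_j$. Also $\sum_jz_j=T$, and $t_j=b_j^{\mathsf T}E$ for $j\notin\mathcal A$.

The linear space $\{MT:M\in\mathbb R^{p\times p}\}$ contains $T$ and consists of matrices of rank at most $d$. Hence $\hat\Theta-T$ is $\langle\cdot,\cdot\rangle_n$-orthogonal to it, and
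$$G_s(\alpha)=G_s(1)+n\|r\|_n^2 . \tag{6}$$
The nonzero $z_j$ are linearly independent, so the selected set is unique. A solution of (1) that selects $\mathcal A$, with signs $\sigma_k$, satisfies
$$2n\langle z_k,r\rangle_n=\lambda\sigma_k\quad(k\in\mathcal A),\qquad 2n\langle z_j,r\rangle_n\le\lambda\quad(j\notin\mathcal A). \tag{7}$$
Conversely, a vector that is positive on $\mathcal A$ and zero elsewhere solves (1) if it satisfies (7) with absolute values in the inequalities. Both statements hold with or without the restriction $\alpha\ge0$.

### Three lemmas

**Lemma 1** *Let $\mathcal U$ be a nonempty deterministic set of $O(p)$ vectors of bounded norm, and let $\ell=\log(2|\mathcal U|)$.*

*(a) $\|V_n-V\|_{\rm op}+\|T-\Theta\|=o_p(1)$. Uniformly over $u,v\in\mathcal U$ and $|y|,|y'|\le1$,*
$$|\langle uy,vy'\rangle_n-\langle uy,vy'\rangle|\lesssim\sqrt{\ell/n}.$$

*(b) $\max_{u\in\mathcal U}|u^{\mathsf T}E|\lesssim\sqrt{\ell/n}$ and $\max_{u\in\mathcal U}|u^{\mathsf T}\{V_n(E)-E\Omega\}|=o_p(\sqrt{\ell/n})$.*

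*(c) On an enlarged probability space, $E=n^{-1/2}QNF$. Here $N$ is a $p\times d$ standard normal matrix, and $F$ is a $d\times h$ matrix with singular values $\asymp1$ and the same row space as $T$.*

*(d) If $u$ is a deterministic unit vector with $Pu=0$, and $y\in\mathbb R^h$ is fixed with $\gamma y\ne0$, then $|u^{\mathsf T}Ey|\gtrsim n^{-1/2}$.*

**Proof of Lemma 1:** Put $q=p-d$, and identify $E$ with its last $q$ rows. Let $R=\Omega\gamma^{\mathsf T}(\gamma\Omega\gamma^{\mathsf T})^{-1}\gamma$. We first establish (a), together with
$$\text{the $d$ largest singular values of $E$ are }\asymp\sqrt{q/n},\qquad\|PV_n(E)\|=o_p(n^{-1/2}). \tag{8}$$

For CIRE, the moment assumption gives $V_n-V=O_p(n^{-1/2})$. Up to $o_p(n^{-1/2})$, $T-\Theta$ is the $V$-projection of $\hat\Theta-\Theta$ onto the tangent space of the rank $d$ matrices at $\Theta$ (Shapiro, 1986; Cook and Ni, 2005). That space consists of the matrices $M$ for which the rows of $QM$ lie in the row space of $\gamma$. By (5), $E=Q\hat\Theta R+o_p(n^{-1/2})$. The last $q$ rows of $\sqrt n\,\hat\Theta$ converge to independent $N(0,\Delta)$ vectors, with $\Delta>0$. Together with $V(E)=E\Omega$, this proves (a) and (8).

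For SIR, the sample covariance $\hat\Sigma_Z$ satisfies $\|\hat\Sigma_Z-I\|_{\rm op}\lesssim\sqrt{p/n}$ (Vershynin, 2018). Bernstein's inequality, a union bound and $\hat D-D=O_p(n^{-1/2})$ give the displayed bound in (a). The sample covariance of $Z$ and $J$ is within $O_p(\sqrt{p/n})$ of $\Theta$, so $\hat\Theta$ is consistent. So is $T$, since $\|\hat\Theta-T\|_n\le\|\hat\Theta-\Theta\|_n$. Truncating the singular value decomposition of $\hat\Sigma_Z^{1/2}\hat\Theta\hat D^{-1/2}$ shows that $T=\hat\Theta\hat R$ with $\hat R=R+o_p(1)$.

Let $\tilde W$ and $\tilde J$ be the residual data matrices of $W$ and $J$ after regression on $(1,U)$. The last $q$ rows of $\hat\Theta$ are $(\tilde W^{\mathsf T}\tilde W)^{-1}\tilde W^{\mathsf T}\tilde J$. Given the data on $(U,Y)$, the rows of $\tilde W^{\mathsf T}\tilde J$ are independent $N(0,\tilde J^{\mathsf T}\tilde J)$. Also $\tilde W^{\mathsf T}\tilde W/n-I\to0$ and $\tilde J^{\mathsf T}\tilde J/n\to\Delta$ in operator norm, in probability. Thus
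$$\sqrt n\,E=N_0\Delta^{1/2}R+o_p(\sqrt q)$$
for a $q\times h$ standard normal matrix $N_0$.

Let $\Lambda=\gamma\Omega\gamma^{\mathsf T}=\mathrm{Var}\{\mathrm E(U\mid J)\}$. Then $0<\Lambda<I$, because $\gamma$ has rank $d$ and no nonzero linear function of $U$ is a function of $J$. Direct calculation gives $R^{\mathsf T}\Delta R=\gamma^{\mathsf T}(\Lambda^{-1}-I)\gamma$, which has rank $d$. This proves the first part of (8).

For the second part, condition again on $(U,Y)$. The sample covariance $\hat\Sigma_{UW}$ is then independent of $\tilde W$, and its rows are centred spherical normal vectors with variances $O_p(1/n)$. Since $V_n(E)=\hat\Sigma_ZQ\hat\Theta\hat R\hat D^{-1}$,
$$\|PV_n(E)\|\lesssim n^{-1/2}\|Q\hat\Theta\|=o_p(n^{-1/2}).$$

In both cases, replacing $W$ by $OW$ for an orthogonal $O$ preserves the law of the data. It multiplies $E$ and $Q\{V_n(E)-E\Omega\}$ on the left by $O$. Any $q\times h$ matrix $M$ with a rotation-invariant law satisfies
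$$\max_{u\in\mathcal U}|u^{\mathsf T}M|\lesssim\|M\|\sqrt{\ell/q},$$
by the tail bound $2e^{-qt^2/2}$ for a coordinate of a uniform unit vector. Since $\|V_n(E)-E\Omega\|=o_p(\|E\|)$, part (b) follows from (8).

Rotation invariance also gives $E=O_1C$, where $O_1$ is a uniform $q\times d$ orthonormal frame independent of $C$. Take an independent $d\times d$ standard Wishart matrix $S$ with $q$ degrees of freedom. Then $O_1S^{1/2}$ is standard normal, and (c) holds with $F=\sqrt n\,S^{-1/2}C$. The row spaces of $E$ and $T$ agree because both matrices have rank $d$.

This row space converges to that of $\gamma$, so $|Ey|\gtrsim\sqrt{q/n}$. Since $Ey$ is spherically distributed, (d) follows. ∎

We repeatedly use one consequence of part (b). Uniformly over matrices $M$ with columns in a given deterministic subspace of bounded dimension,
$$|\langle M,E\rangle_n|\lesssim n^{-1/2}\|M\| . \tag{9}$$

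Let $\Pi$ be the $\langle\cdot,\cdot\rangle_n$-projection onto $\mathrm{Span}(z_k:k\in\mathcal A)$. Write $\Pi T=\sum_{\mathcal A}\alpha^0_kz_k$ and $r_0=T-\Pi T$. For a sign vector $\sigma$, define $w=\sum_{\mathcal A}\beta_kz_k$ by $\langle z_k,w\rangle_n=\sigma_k$ for $k\in\mathcal A$. The equalities in (7) are equivalent to
$$\alpha_{\mathcal A}=\alpha^0-\frac\lambda{2n}\beta,\qquad r=r_0+\frac\lambda{2n}w . \tag{10}$$

**Lemma 2** *Suppose $K\log p\ll n$ and the designs lie in $\mathcal D(K)$. Uniformly in $\sigma$, the following hold.*

*(a) $\min_{k\in\mathcal A}|t_k|\gtrsim1$, $\|w\|\lesssim\sqrt K$, $|\beta|\lesssim K$ and $|\alpha^0-1|\lesssim K^{\kappa-1}n^{-1/2}$.*

*(b) $r_0=E+M_0$, where $M_0$ has columns in $L$ and $\|M_0\|\lesssim K^{\kappa-3/2}n^{-1/2}$.*

*(c) $\max_{j\notin\mathcal A}n|\langle z_j,r_0\rangle_n|\lesssim K^{\kappa-1}\log p$ and $\max_{j\notin\mathcal A}|\langle z_j,w\rangle_n|\lesssim K^{\kappa-1}\sqrt{\log p/n}$.*

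**Proof of Lemma 2:** For $k\in\mathcal A$, we have $t_k=\eta_k\hat\gamma+b_k^{\mathsf T}E$ with $|b_k^{\mathsf T}E|\lesssim\sqrt{K/n}$. Hence $|t_k|\gtrsim1$ by (D2). For arbitrary scalars $c_j$, the identity $b_k^{\mathsf T}\sum_jc_jz_j=c_kt_k$ now gives
$$|c_k|\lesssim\sqrt K\,\Big\|\sum_jc_jz_j\Big\|\qquad(k\in\mathcal A). \tag{11}$$
Thus $\|w\|_n^2=\sigma^{\mathsf T}\beta\lesssim\sqrt K\|w\|$, which yields the bounds on $w$ and $\beta$.

Put $\Phi=\sum_{\mathcal A}a_kb_k^{\mathsf T}E$, so that $\|\Phi\|\lesssim\sqrt{K/n}$ and
$$T=\sum_{\mathcal A}z_k+E-\Phi . \tag{12}$$
Then $\alpha^0-1$ is the coefficient vector of $\Pi(E-\Phi)$, and $M_0=-\Pi E-(I-\Pi)\Phi$. By (9), $\|\Pi E\|\lesssim n^{-1/2}$. With (11), this proves (a) and (b) for $\kappa=2$.

If $d=1$, all rows of $T$ are parallel. Then $\Phi$ is a combination of the $z_k$, $k\in\mathcal A$, with coefficients of size $|b_k^{\mathsf T}E|/|t_k|\lesssim\sqrt{K/n}$. In particular $(I-\Pi)\Phi=0$. This proves (a) and (b) for $\kappa=3/2$.

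By Lemma 1(b),
$$\max_{j\notin\mathcal A}|t_j|\lesssim\sqrt{K\log p/n},\qquad\max_j|a_j^{\mathsf T}V_n(E)|\lesssim\sqrt{\log p/n}.$$
With (b), these give the first bound in (c). For $\kappa=2$, the second follows from the Cauchy–Schwarz inequality.

For $d=1$, write $t_j=\tau_j\hat g_1$. Also write $a_j=\sum_{\mathcal A}\pi_{jk}a_k+a_j^\perp$, where $a_j^\perp\perp L$ and $\pi_j=\Sigma_{\mathcal A\mathcal A}^{-1}\Sigma_{\mathcal Aj}$. Then
$$\langle z_j,w\rangle_n=\tau_j\Big\{\sum_{k\in\mathcal A}\pi_{jk}\sigma_k/\tau_k+\langle a_j^\perp\hat g_1,w\rangle_n\Big\}.$$
The sum is $O_p(1)$ by (D3). By (5) and Lemma 1(a), the other term in braces is $O_p(\sqrt{\log p/n})\|w\|=o_p(1)$. Both bounds are uniform in $j\notin\mathcal A$, which proves (c). ∎

**Lemma 3** *Let $x_1,\dots,x_m$ be independent standard normal rows of fixed length $k$, with average $\bar x$, where $m=m_n$.*

*(a) If $k=2$, then $\max_i|x_{i1}x_{i2}|\gtrsim\log(2m)$.*

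*(b) If $m\ge k+1$, then $\min_{|\psi|=1}\max_i(x_i-\bar x)\psi\gtrsim\sqrt{\log m}$.*

**Proof of Lemma 3:** By passing to subsequences, assume that $m$ is constant or tends to infinity. If $m$ is constant, both quantities are almost surely positive. For (b), this is because $\bar x$ is interior to the convex hull of the points.

If $m\to\infty$, a unit ball centred at distance $\sqrt{\log m}$ from the origin has probability $m^{-1/2+o(1)}$. It therefore contains some $x_i$ with probability tending to one. Use the direction $(1,1)$ for (a). For (b), use the $2k$ signed coordinate directions and $\bar x=o_p(1)$. ∎

### Proof of Theorem 1

**Part (a).** Take $\sigma=(1,\dots,1)$. Define $\alpha_{\mathcal A}$ by (10), and set the other coordinates to zero. Since $2\kappa-2\le\kappa$, Lemma 2 gives $\alpha_{\mathcal A}=1+o_p(1)$ and
$$\max_{j\notin\mathcal A}\frac{2n|\langle z_j,r\rangle_n|}{\lambda_n}\lesssim\frac{K^{\kappa-1}\log p}{\lambda_n}+K^{\kappa-1}\sqrt{\frac{\log p}n}\to0 .$$
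This vector therefore solves (1) with probability tending to one.

**Conventions for part (b).** The class $\mathcal D(K)$ increases with $K$, and replacing $K$ by $\min(K,n^{3/4})$ preserves the hypothesis. We may thus assume $K\log p\ll n$. The hypothesis also implies $K\gg\log p$. Put $\epsilon=2/\sqrt K$.

Rescaling $a_j$ leaves $z_j$ unchanged. We therefore specify unnormalized vectors $a_j$, and check (D1)–(D3) after normalization, for large $n$. None of the stochastic factors below depends on $\lambda$ or $\alpha$, so the bounds hold simultaneously along the path.

**Part (b), $d=1$.** Take orthonormal vectors $e_1,v,u_1,v_1,\dots,u_m,v_m$, with $m=\lfloor(p-2)/2\rfloor$. The two relevant predictors and the $2m$ irrelevant ones are given by
$$a_1=e_1+\epsilon v,\qquad a_2=e_1-2\epsilon v,\qquad a_i^\pm=u_i\pm\epsilon v_i .$$
If $p$ is odd, add one orthogonal predictor. The dual vectors are
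$$b_1=\frac{2e_1}3+\frac v{3\epsilon},\qquad b_2=\frac{e_1}3-\frac v{3\epsilon},\qquad b_i^\pm=\frac12\Big(u_i\pm\frac{v_i}\epsilon\Big).$$
These show that (D1) and (D2) hold. The coefficients in (D3) are zero.

Suppose $\mathcal A_n(\lambda)=\mathcal A$, with signs $\sigma$. We have $\tau_1\to2/3$ and $\tau_2\to1/3$ in probability, and $z_1/\tau_1-z_2/\tau_2=3\epsilon v\hat g_1$. Hence
$$1\lesssim|\sigma_1/\tau_1-\sigma_2/\tau_2|=|\langle3\epsilon v\hat g_1,w\rangle_n|\lesssim\epsilon\|w\| .$$
Since $\sigma^{\mathsf T}\alpha_{\mathcal A}>0$, equation (10) gives $\lambda\|w\|_n^2<2n\sigma^{\mathsf T}\alpha^0$. Therefore $\lambda\lesssim n/K$.

On the other hand, Lemma 1, Lemma 2(b) and (5) give, uniformly in $i$,
$$n\langle z_i^\pm,r_0\rangle_n=\pm\frac{F\Omega F^{\mathsf T}}{2\epsilon}(u_i^{\mathsf T}N)(v_i^{\mathsf T}N)+o_p(\sqrt K\log p).$$
By Lemma 3(a), the largest of these quantities is $\gtrsim\sqrt K\log p$. By (7), (10) and Lemma 2(c), each is at most $\lambda\{1+o_p(1)\}/2$. Thus $\sqrt K\log p\lesssim\lambda\lesssim n/K$. Since $n\ll K^{3/2}\log p$, the probability that such a $\lambda$ exists tends to zero.

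**Part (b), $d\ge2$.** Put $\nu=K\log p/n$. Then $\nu\to0$, while $K\nu\to\infty$ and $\sqrt n\,\nu\to\infty$. Choose $\delta>0$ with
$$\max(K^{-1},n^{-1/2})\ll\delta^2\ll\nu .$$
Let $v=e_{d+1}$. The relevant predictors are given by
$$a_1=e_1+\delta v,\qquad a_{d+1}=e_1-2\delta v,\qquad a_2=e_2-\delta a_{d+1},\qquad a_i=e_i\ \ (3\le i\le d).$$
Let $v_1,\dots,v_m$ be an orthonormal basis of $L^\perp$, where $m=p-d-1\ge d+1$. Put $u=m^{-1/2}\sum_kv_k$ and $u_j=v_j-m^{-1}\sum_kv_k$. The irrelevant predictors form one cluster:
$$a_j'=a+\epsilon u_j,\qquad a=e_1+u .$$
The dual vectors are $b_i=e_i$ for $2\le i\le d$, together with
$$b_1=\frac{2(e_1-u)}3+\frac v{3\delta},\qquad b_{d+1}=\frac{e_1-u}3+\delta e_2-\frac v{3\delta},\qquad b_j'=\frac{u_j}\epsilon+\frac um .$$
The variance inflation factors are at most $\{1/2+o(1)\}K$, and the smallest relevant row norm tends to $1/3$. Each $a_j'$ projects onto $e_1=(2a_1+a_{d+1})/3$, so the norm in (D3) tends to $2^{-1/2}$. The design therefore lies in $\mathcal D(K)$.

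Because $n^{-1/2}/\delta\ll\delta$,
$$z_1=\tfrac23e_1g_1+o_p(1),\qquad z_i=e_ig_i+o_p(1)\ \ (2\le i\le d),\qquad\frac{z_1-2z_{d+1}}{2\delta}=vg_1-e_1g_2+o_p(1). \tag{13}$$
Moreover $\sum_{\mathcal A}a_kb_k^{\mathsf T}=P_L-e_1u^{\mathsf T}$, where $P_L$ projects onto $L$. Hence $\|\Phi\|\lesssim n^{-1/2}$.

Suppose $\mathcal A_n(\lambda)=\mathcal A$. Put
$$B=\sum_{\mathcal A}(1-\alpha_k)z_k,\qquad\xi=\|B\|+n^{-1/2}.$$
By (12), $r=E-\Phi+B$. By (9), $|\langle M,r\rangle_n|\lesssim\|M\|\xi$ for matrices with columns in $L+\mathrm{Span}(u)$. We show in four steps that $\xi=o_p(1)\xi$, which is a contradiction.

*Step 1.* The equalities in (7), together with $|\sigma_1-2\sigma_{d+1}|\ge1$, give
$$\lambda/(2n)\le|\langle z_1-2z_{d+1},r\rangle_n|\lesssim\delta\xi .$$
Using those equalities again with (13),
$$\langle e_ig_i,r\rangle_n=o_p(\xi)\qquad(i\le d). \tag{14}$$

*Step 2.* Put $x_j=v_j^{\mathsf T}N$. The irrelevant rows are
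$$t_j'=\epsilon^{-1}n^{-1/2}(x_j-\bar x)F+u^{\mathsf T}E/m,\qquad\max_j|t_j'|\lesssim\sqrt\nu .$$
Define $\psi\in\mathbb R^d$ by $\langle ayF,r\rangle_n=y\psi$ for all rows $y$ of length $d$. Uniformly in $j$,
$$|\langle\epsilon u_jt_j',r\rangle_n|\lesssim\epsilon\sqrt{\nu\log p}\;\xi=o(\sqrt\nu)\,\xi,\qquad|\langle au^{\mathsf T}E/m,r\rangle_n|\lesssim n^{-1/2}\xi=o(\sqrt\nu)\,\xi .$$
Step 1 gives $\lambda/n=o_p(\sqrt\nu\,\xi)$. The inequalities in (7) therefore imply
$$\epsilon^{-1}n^{-1/2}\max_j(x_j-\bar x)\psi\le o_p(\sqrt\nu\,\xi).$$
By Lemma 3(b), the left side is $\gtrsim\sqrt\nu\,|\psi|$. Hence $|\psi|=o_p(\xi)$. By Lemma 1(c), each $\hat g_i$ equals $yF$ for some $y=O_p(1)$. Consequently
$$\langle ag_i,r\rangle_n=o_p(\xi)\qquad(i\le d). \tag{15}$$

*Step 3.* Subtracting (14) from (15) at $i=1$ gives $\langle ug_1,r\rangle_n=o_p(\xi)$. The columns of $B-\Phi$ are orthogonal to $u$, so (5) and Lemma 1 give
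$$\langle ug_i,r\rangle_n=u^{\mathsf T}E\Omega g_i^{\mathsf T}+o_p(\xi). \tag{16}$$
Since $g_1\Omega g_1^{\mathsf T}>0$, Lemma 1(d) now shows that $n^{-1/2}=o_p(\xi)$.

*Step 4.* It follows that (16) is $o_p(\xi)$ for $i=2$ as well. Subtracting it from (15) gives $\langle e_1g_2,r\rangle_n=o_p(\xi)$. In this relation and in (14), Step 3 and Lemma 1(a) allow us to replace $r$ by $B$ and $V_n$ by $V$. Thus $B$ has inner product $o_p(\xi)$ with each of
$$e_1g_1,\ \dots,\ e_dg_d,\ e_1g_2 . \tag{17}$$
By (13), for some coefficients $c_i=O_p(\xi)$,
$$B=\sum_{i=1}^dc_ie_ig_i+c_{d+1}(e_1g_2-vg_1)+o_p(\xi).$$
By (5), $vg_1$ is orthogonal to the matrices (17). Those matrices are linearly independent and have a fixed Gram matrix. Hence every $c_i$ is $o_p(\xi)$, and $\|B\|=o_p(\xi)$. With Step 3, this is the required contradiction. ∎

**Remark.** The bounds of Lemma 2 with $\kappa=2$ hold for every $d$ without (D3), and so does part (a).

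For the matching lower bound when $d=1$ and $p\ge6$, take $a_1=e_1+\delta v$ and $a_2=e_1-2\delta v$. Split $L^\perp$ into two orthogonal parts of nearly equal dimension. Build a cluster in each part as above, with centres $v+u$ and $u'$ in place of $a$. Then $\Phi=(P_L-vu^{\mathsf T})E$, and the last limit in (13) becomes $vg_1$.

Steps 1 and 2 show that $r$ has inner product $o_p(\xi)$ with $e_1g_1$, $(v+u)g_1$ and $u'g_1$. As in Step 3, the third relation gives $n^{-1/2}=o_p(\xi)$. As in Step 4, the first two then give $\|B\|=o_p(\xi)$.

### Proof of Proposition 1

Uniformly in $j$, $(\hat\Sigma^{-1})_{jj}=b_j^{\mathsf T}\hat\Sigma_Z^{-1}b_j=|b_j|^2\{1+o_p(1)\}$. By Lemmas 1(b) and 2(a), $n|t_j|^2/|b_j|^2$ is uniformly $\lesssim\log p$ off $\mathcal A$ and $\gtrsim n/K$ on $\mathcal A$. This proves (a).

For (b), let $m=p-d+1\ge4$. Let $X_1,\dots,X_m$ have common correlation $1-1/K$, and let the remaining predictors be independent of these and of each other. Under hypothesis $k\le m$, put $U=(X_k,X_{m+1},\dots,X_p)^{\mathsf T}$.

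These $m$ designs lie in $\mathcal D(K)$ and have distinct relevant sets. The Kullback–Leibler divergences between their sample distributions are $O(n/K)$. By Fano's inequality, the average success probability is at most $\{O(n/K)+\log2\}/\log m\le1/2+o(1)$. ∎

### Proof of Theorem 2

In (a), take $\lambda=\sqrt{K\phi_n}$. In (b), take $\lambda=\phi_n$. Both choices satisfy the conditions of Theorem 1(a), so the path contains a point with support $\mathcal A$ and $\alpha_{\mathcal A}=1+o_p(1)$. Since $p$ is fixed, $\|E\|\lesssim n^{-1/2}$. At that point, (10) and Lemma 2 give
$$n\|r\|_n^2\lesssim K^{2\kappa-3}+\lambda^2K/n=o(\phi_n).$$
After subtracting $G_s(1)/\hat\sigma^2$, its criterion value is $\phi_n\{h|\mathcal A|+o_p(1)\}$.

Any minimizer of (3) therefore has $n\|r\|_n^2\lesssim\phi_n\ll n/K$. By (11), it has $\alpha_k=1+o_p(1)$ for all $k\in\mathcal A$. If it also selected an irrelevant predictor, its $p_e$ would be at least $h|\mathcal A|+2-o_p(1)$, contradicting minimality. This proves (a) and (b).

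For (c), put $u=e_{d+1}$. Under (4), $t_1=\hat g_1-\rho\sqrt K\,u^{\mathsf T}E=g_1+o_p(1)$. If $X_{d+1}$ is not selected, then
$$e_1^{\mathsf T}r=(1-\alpha_1)t_1+\rho\sqrt K\,u^{\mathsf T}E .$$
Since $d\ge2$, there is a fixed $y$ with $g_1y=0$ and $\gamma y\ne0$. Choose $y_n=y+o_p(1)$ with $t_1y_n=0$. Lemma 1(b) and (d) give $|e_1^{\mathsf T}ry_n|\gtrsim\sqrt{K/n}$, whatever the other $\alpha_j$. Hence $n\|r\|_n^2\gtrsim K\gg\phi_n$.

The endpoint $\alpha=1$ has $r=0$ and $p_e=ph$. It therefore has a smaller criterion value with probability tending to one.

For the original rule, $\hat\sigma^2$ is a fixed multiple of $G_s(1)\le n\|\hat\Theta-\Theta\|_n^2=O_p(1)$. Also $\|\alpha\|_1\le p$ along the path. The same argument therefore applies. ∎

### Proof of Theorem 3

Let $H$ be the $(d+2)\times d$ matrix whose first four rows are
$$2^{-1/2}\{\cos(k\pi/4),\ \sin(k\pi/4),\ 0,\dots,0\},\qquad k=1,\dots,4,$$
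and whose remaining rows are the last $d-2$ rows of $I_d$. Its columns are orthonormal. Complete $H$ to an orthogonal matrix by adding two columns, and let $a_1,\dots,a_{d+2}$ be the rows of that matrix, padded with zeros.

Put $u=e_{d+3}$ and $a_{d+3}=a_1+\epsilon u$, with $\epsilon=2/\sqrt K$. Let $a_j=e_j$ for $j>d+3$. Then $b_1=a_1-u/\epsilon$, $b_{d+3}=u/\epsilon$, and $b_j=a_j$ otherwise. The design lies in $\mathcal D(K)$ for large $n$.

Write $E=E'\hat\gamma$, where $E'=E\hat\gamma^+=O_p(n^{-1/2})$ and $\hat\gamma^+$ is the Moore–Penrose inverse. In the orthonormal coordinates $a_1,\dots,a_{d+2}$, the true subspace is $\mathrm{Span}(H)$. The estimated subspace is $\mathrm{Span}\{\mathrm{diag}(\alpha_{\mathcal A})\hat H\}$, where $\hat H$ is obtained from $H+O_p(n^{-1/2})$ by subtracting $u^{\mathsf T}E'/\epsilon$ from the first row.

For a $(d+2)\times d$ matrix, let $[jk]$ be the minor on rows $j,k,5,\dots,d+2$. The classical cross-ratio
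$$\chi=\frac{[12]\,[34]}{[13]\,[24]}$$
depends only on the column space. It is unchanged when the rows are multiplied by nonzero scalars.

All four minors are nonzero at $H$, so $\chi$ is Lipschitz on a neighbourhood of $\mathrm{Span}(H)$. Its gradient $c$ with respect to the first row is nonzero, because $[12]$ and $[13]$ are non-proportional linear forms in that row. A Taylor expansion and Lemma 1(d), with $y=\gamma^+c$, give
$$|\chi(\hat H)-\chi(H)|=\epsilon^{-1}|u^{\mathsf T}E\gamma^+c|+o_p(\sqrt{K/n})\gtrsim\sqrt{K/n}.$$

If $\alpha_k=0$ for some $k\in\mathcal A$, the estimate is orthogonal to $a_k$, and $\mathrm{dist}(\alpha)\ge2^{-1/2}$. Otherwise its cross-ratio is $\chi(\hat H)$. Then either it lies outside the fixed neighbourhood, or the Lipschitz bound gives $\mathrm{dist}(\alpha)\gtrsim\sqrt{K/n}$. None of these bounds depends on $\alpha$. ∎

### Proof of Proposition 2

By (6), $C_n$ is the squared $\|\cdot\|_n$-distance from $\sqrt n\,z_{d+1}$ to the span of the other $z_j$. Put $u=e_{d+1}$. The proof of Lemma 1 shows that $\sqrt n\,u^{\mathsf T}E$ converges in distribution to $\zeta\gamma$, where $\zeta$ is a $N(0,\Lambda^{-1}-I)$ row. Hence
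$$\sqrt n\,z_{d+1}\to(\sqrt{K-1}\,e_1+u)\,\zeta\gamma\quad\text{in distribution}.$$

For $i\le d$, $z_i\to e_ig_i$ in probability. For $j>d+1$, the $z_j$ are $V$-orthogonal to one another and to $z_1,\dots,z_{d+1}$, so they do not affect the limit. The minimizing $\alpha_j$, $j\ne d+1$, all tend to one, so a sign restriction has no effect either.

Since $\gamma\Omega\gamma^{\mathsf T}=\mathrm{diag}(\mu_i)$, projection removes only the term $\sqrt{K-1}\,\zeta_1e_1g_1$. The squared distance therefore converges to
$$\mu_1\zeta_1^2+K\sum_{i\ge2}\mu_i\zeta_i^2 .$$
The $\zeta_i$ are independent with $\mu_i\mathrm{Var}(\zeta_i)=1-\mu_i$, which gives the result. ∎
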